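# Multilevel Alignment of Arbitrary Networks: Bicriteria Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel methods align two networks by coarsening each one, aligning the clusters, and interpolating down to the nodes. We ask how close such a method can come to the best one-to-one alignment. Consider two connected, undirected, weighted networks with at most $n$ nodes each. Let $\mathrm{OPT}_\kappa$ be the largest prior weight of a partial alignment with *distortion* at most $\kappa$, meaning that distances between aligned nodes are preserved within a factor $\kappa$. We give two randomized algorithms that approximate $\mathrm{OPT}_\kappa$ while relaxing the distortion.

The first has distortion at most $(2\kappa+1)^k$ and expected weight at least $\frac12 n^{-2/k}\mathrm{OPT}_\kappa$, for a parameter $k$. For polynomially bounded edge lengths, its time is nearly linear in the number of edges and nonzero prior entries. The second has distortion $O(\kappa^3/\epsilon^4)$ and expected weight at least $n^{-\epsilon}\mathrm{OPT}_\kappa$, in polynomial time for each fixed $\epsilon>0$. Finally, for fixed $\kappa>1$ and distortion up to $n$, the exponent of the first algorithm is optimal among polynomial-time algorithms up to a factor $O(\log\log n)$, assuming the randomized Exponential Time Hypothesis.

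## KEYWORDS

Network alignment; multilevel algorithms; metric distortion; hardness of approximation

## 1 INTRODUCTION

Network alignment looks for corresponding nodes in two networks, such as accounts on two platforms or proteins in two species. Soft methods such as IsoRank [20] and FINAL [21] score every pair of nodes, which takes quadratic time. Zhang, Tong, Maciejewski and Eliassi-Rad [22] proposed to use the nested cluster structure of networks instead. Their algorithm MOANA coarsens the two networks separately, aligns them at the coarsest level, and interpolates. They also asked how errors propagate from one level to the next.

Three issues remain. First (*accuracy*), the error bound of [22] compares MOANA with a soft relaxation, and does not address the quality of the final one-to-one map. Second (*generality*), that bound is useful only if both networks happen to have accurate multiresolution factorizations. Third (*error propagation*), it is unknown whether errors accumulate across levels because of the method or because of the problem.

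We study these issues for an objective that covers every level at once. An alignment has *distortion* at most $\kappa$ if it changes each distance between aligned nodes by a factor of at most $\kappa$. At every scale, it then keeps tight clusters tight and separated clusters separated. We seek such an alignment of maximum prior weight. For $\kappa=1$ this contains Maximum Clique, so we allow the output a larger distortion.

The obstacle is that an arbitrary network has no canonical hierarchy. Two independent coarsenings need not agree, even on two copies of the same network. We overcome this in two ways. One discards nodes until the two hierarchies agree under *every* low-distortion alignment. The other lets the hierarchies differ and alternates their levels. The contributions are as follows.

- **Nearly linear algorithm (Theorem 1).** On arbitrary connected undirected networks, a coarsen-align-interpolate algorithm obtains distortion $(2\kappa+1)^k$ and an expected $\frac12n^{-2/k}$ fraction of the optimum. For polynomially bounded lengths, its time is nearly linear in the size of the networks and the prior.
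- **Polynomial distortion (Theorem 2).** For fixed $\epsilon$, an expected $n^{-\epsilon}$ fraction is achievable in polynomial time with distortion $O(\kappa^3/\epsilon^4)$. The first algorithm needs distortion exponential in $1/\epsilon$ for this guarantee.
- **Lower bounds (Theorem 3).** Fix $\kappa>1$ and let the output distortion $D$ satisfy $2\kappa+1\le D\le n$. Under the randomized Exponential Time Hypothesis, the best polynomial-time ratio lies between $n^{\Omega(1/(\log D\log\log n))}$ and the ratio $n^{O(1/\log D)}$ of the first algorithm.
- **Error propagation (Corollary 2).** Fix $\kappa\ge2$ and $2\le\Lambda\le k$. On exact hierarchies with $\Lambda$ levels, the fraction of the optimum that an efficient algorithm must lose at distortion $(2\kappa+1)^k$ is $\Theta(\Lambda/k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

To our knowledge, no $n^\epsilon$-approximation with constant distortion was previously known for general networks.

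## 2 PROBLEM DEFINITION

Table 1 lists the notation. Networks are connected and undirected. Edge lengths are rational and, after a common rescaling, at least 1. The prior and $\kappa$ are also rational. Logarithms are to base 2.

**Table 1: Symbols and Notations**

| Symbol | Definition |
|---|---|
| $\mathcal G_1,\mathcal G_2$ | the networks, each with at most $n$ nodes ($n\ge2$) |
| $m$ | total number of edges |
| $d_1,d_2$ | the shortest-path metrics |
| $\Delta\ge2$ | an upper bound on all distances |
| $\mathbf H$, $m_H$ | the nonnegative prior and its number of nonzero entries |
| $\kappa$, $D$ | distortion of the optimum and of the output |
| $L$ | index of the coarsest level |

### 2.1 Low-Distortion Network Alignment Problem

An *alignment* is a set $M$ of pairs $(u,v)$, with $u\in\mathcal G_1$ and $v\in\mathcal G_2$, that uses no node twice. Its *weight* is $\sum_{(u,v)\in M}\mathbf H(u,v)$. It has *distortion at most $D$* if all distinct $(u,v),(u',v')\in M$ satisfy
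$$D^{-1}\le \frac{d_2(v,v')}{d_1(u,u')}\le D .$$
Let $\mathrm{OPT}_D$ be the maximum weight of such an alignment. A pair with $\mathbf H(u,v)>0$ is a *candidate*, and we may restrict alignments to candidates. Without prior information, $\mathbf H$ is all ones and the weight is the number of aligned pairs.

**Problem 1.** *Low-Distortion Network Alignment.*

**Given:** (1) networks $\mathcal G_1,\mathcal G_2$, (2) a prior $\mathbf H$, and (3) numbers $D\ge\kappa\ge1$.

**Output:** an alignment of distortion at most $D$ whose weight is as large as possible compared with $\mathrm{OPT}_\kappa$.

An algorithm has *ratio $\rho$ at distortion $D$* if its output always has distortion at most $D$ and has expected weight at least $\mathrm{OPT}_\kappa/\rho$.

Some relaxation of the distortion is necessary. Given a graph, let $d_1$ be 1 on its edges and 2 on its non-edges. Let $d_2$ be 1 on all pairs, and let $\mathbf H$ be all ones. Alignments of distortion below 2 then correspond to cliques, so their maximum size is NP-hard to approximate within $n^{1-\epsilon}$ [23].

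We call a network *hierarchical* if its metric is an ultrametric. Every ultrametric is the metric of a weighted complete graph. A network has *depth at most $\Lambda$* if each node has at most $\Lambda$ distinct nonzero distances to other nodes.

### 2.2 Preliminaries #1: Algorithmic Tools

Order the nodes of a network uniformly at random. Let $\mathrm{lead}(u,r)$ be the first node of the closed ball $\mathrm{Ball}(u,r)$ in this order. We use two published results.

- The step functions $r\mapsto\mathrm{lead}(u,r)$ can be computed for all $u$ together in expected time $O(m\log^2n)$. These are Cohen's least-element lists [6].
- In a graph with $t$ edges, a matching with at least $1-\xi$ times the maximum weight can be found in time $O(t\,\xi^{-1}\log\xi^{-1})$, for $0<\xi\le1/2$ [8].

### 2.3 Preliminaries #2: Hardness Tools

An instance of three-dimensional matching (3DM) consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and a set of triples in $U_1\times U_2\times U_3$. Petrank [19] proved that there are constants $b$ and $\gamma>0$ for which the following cases are NP-hard to distinguish, even when each element lies in at most $b$ triples.

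- **Yes:** there are $q$ disjoint triples.
- **No:** there are at most $(1-\gamma)q$ disjoint triples.

The randomized Exponential Time Hypothesis (rETH), a version of the hypothesis in [12], excludes bounded-error algorithms that solve 3SAT on $\nu$ variables in time $2^{o(\nu)}$.

## 3 ALIGNMENT WITH MATCHING LEVELS

This section presents the nearly linear algorithm. We first give a coarsening rule, then show that it permits interpolation without error, and finally state and analyze the algorithm.

### 3.1 Independent Coarsening

A *band* is an interval $(a,a']$ with $0<a<a'$. A node $u$ is *stable* for this band if $\mathrm{lead}(u,a)=\mathrm{lead}(u,a')$. The common value is then its *leader*.

Suppose each network is assigned $k$ families of bands, and all bands assigned to the same network are pairwise disjoint. Choose one shift $s\in\{1,\dots,k\}$ uniformly, and order the two networks independently. A node *survives* if it is stable for every band in the $s$-th family of its network. A pair survives if both its nodes do.

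The next lemma is a variant of the Ramsey partition arguments of [17, 18].

**Lemma 1. *Stable nodes.***

*(a) Let $u,u'$ be nodes of one network that are stable for $(a,a']$. If they have the same leader, their distance is at most $2a$. Otherwise it exceeds $a'-a$.*

*(b) Each pair $(u,v)\in\mathcal G_1\times\mathcal G_2$ survives with probability at least $n^{-2/k}$. If both networks have depth at most $\Lambda$, this probability is also at least $1-2\Lambda/k$.*

*Proof.* (a) A common leader is within distance $a$ of both nodes. Suppose instead that the leader $z$ of $u$ precedes the leader of $u'$. Then $z\notin\mathrm{Ball}(u',a')$, while $z\in\mathrm{Ball}(u,a)$. Both claims follow from the triangle inequality.

(b) List the nodes of $\mathcal G_1$ as $w_1=u,w_2,\dots$ by distance from $u$, breaking ties in a fixed way. Let $E_i$ be the event that $w_i$ precedes $w_1,\dots,w_{i-1}$ in the random order. These are the record events of a random permutation, so they are independent and $\Pr[E_i]=1/i$.

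The node $u$ is stable for $(a,a']$ exactly when no $E_i$ occurs with $|\mathrm{Ball}(u,a)|<i\le|\mathrm{Ball}(u,a')|$. Disjoint bands give disjoint ranges of indices $i\ge2$. Let $p_s(u)$ be the probability that $u$ survives given the shift $s$. Then
$$\prod_{s=1}^kp_s(u)\ \ge\ \prod_{i=2}^n\Bigl(1-\frac1i\Bigr)=\frac1n .$$
The same holds for $v$. By the AM–GM inequality, $\frac1k\sum_sp_s(u)p_s(v)\ge n^{-2/k}$.

For the last claim, a node is always stable for a band containing none of its distances. Hence $p_s(u)p_s(v)=1$ for all but at most $2\Lambda$ shifts. □

### 3.2 Perfect Interpolation

Put $g=2\kappa+1$, and let $L=O(\log\Delta)$ be the least integer with $g^{k(L-1)}\ge\Delta$. In both networks, the $s$-th family consists of the bands
$$(r_l,\ g\,r_l],\qquad r_l=g^{kl-s},\qquad l=0,\dots,L. \tag{1}$$
The exponents $kl-s$ are distinct, so the bands of all $k$ families are disjoint.

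A *level-$l$ cluster* is a class of survivors with the same leader for the $l$-th band. By Lemma 1(a), two survivors at distance $d$ satisfy
$$d\le2r_l\ \text{ if they share a level-$l$ cluster},\qquad d>2\kappa r_l\ \text{ otherwise}. \tag{2}$$
The clusters are therefore nested. Level 0 consists of singletons because $2r_0<1$. Level $L$ has a single cluster because $r_L\ge\Delta$.

Call a set of surviving pairs *consistent* if the following holds for any two members $(u,v),(u',v')$ and every level: $u,u'$ share a cluster if and only if $v,v'$ do. A consistent set thus induces a one-to-one alignment of clusters at every level.

**Lemma 2. *Perfect interpolation.*** *The surviving pairs of any alignment of distortion at most $\kappa$ form a consistent set. Every consistent set is an alignment of distortion at most $g^k$.*

*Proof.* If $u,u'$ share a level-$l$ cluster, then $d_1(u,u')\le2r_l$. Distortion at most $\kappa$ gives $d_2(v,v')\le2\kappa r_l$, so $v,v'$ share a cluster by (2). The converse is symmetric.

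Now take distinct members of a consistent set. Consistency at level 0 shows that they share no node. Let $l<L$ be the highest level that separates them. By (2), both distances lie in $(2\kappa r_l,\,2r_{l+1}]$. They therefore differ by a factor of at most $g^k/\kappa$. □

### 3.3 Multilevel Alignment Algorithm

**A - Coarsening.** Compute the survivors and clusters of each network from its least-element lists. The two networks share no randomness other than $s$.

**B - Alignment.** Let $\mathbf S_0$ be $\mathbf H$ restricted to the survivors. For level-$l$ clusters $C$ of $\mathcal G_1$ and $C'$ of $\mathcal G_2$, set
$$\mathbf S_l(C,C')=\max_\mu\sum_{(F,F')\in\mu}\mathbf S_{l-1}(F,F'), \tag{3}$$
where $\mu$ ranges over matchings between the children of $C$ and those of $C'$. Only cluster pairs containing a candidate are stored.

**C - Interpolation.** Start from the two top clusters. Repeatedly replace each matched pair of clusters by the matching stored for it.

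---

**Algorithm 1** Alignment with matching levels.

**Input:** $\mathcal G_1,\mathcal G_2,\mathbf H,\kappa,k$. **Output:** an alignment at every level.

1. Draw $s$ and the two orders, and coarsen with the bands (1).
2. For $l=1,\dots,L$, evaluate (3) using $(1-\frac1{2L})$-approximate matchings.
3. Expand the stored matchings from level $L$ down to level 0.

---

Here and in Algorithm 2, the output is empty if no candidate survives.

### 3.4 Algorithm Analysis

**Theorem 1. *Nearly linear alignment.*** *Let $\kappa\ge1$ and let $1\le k\le n$ be an integer. Algorithm 1 returns an alignment of distortion at most $(2\kappa+1)^k$ and expected weight at least*
$$\tfrac12\,n^{-2/k}\,\mathrm{OPT}_\kappa .$$
*It uses $O((m+m_H)\log^3(n\Delta))$ arithmetic operations in expectation.*

*With exact matchings, it runs in polynomial time and the factor $\frac12$ disappears. On networks of depth at most $\Lambda$, its expected weight is then also at least $(1-2\Lambda/k)\,\mathrm{OPT}_\kappa$.*

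*Proof.* A subset of $C\times C'$ is consistent exactly when it is a union of consistent subsets of $F\times F'$, taken over some matching of child pairs $(F,F')$. By induction, (3) computes the maximum weight of a consistent set. Approximate matchings still produce a consistent set, and they retain a fraction at least $(1-\frac1{2L})^L\ge\frac12$ of this maximum.

By Lemma 2, the output has the claimed distortion. The same lemma shows that the maximum is at least the surviving weight of a fixed optimal alignment. Lemma 1(b) and linearity of expectation give the weight bounds.

Coarsening costs $O(m\log^2n+mL)$ in expectation. Each $\mathbf S_l$ has at most $m_H$ nonzero entries, and each entry is an edge in just one matching problem. Grouping the entries and solving the matching problems therefore costs $O(m_H(\log n+L\log L))$ per level. □

## 4 ALIGNMENT WITH INTERLEAVED LEVELS

Perfect interpolation required wide bands. These forced successive levels to be a factor $g^k$ apart. We now use narrow bands and give up perfect interpolation. The two networks take turns supplying the levels, and a linear program replaces the matchings.

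### 4.1 Interleaved Coarsening

Put $g=2k\kappa$ and $r_l=g^{l-4}$. Let $L=O(\log\Delta)$ be the least integer with $r_{L-1}\ge\Delta$. For the shift $s$, use the bands
$$(s\,r_l,\ (s+1)\,r_l],\qquad l=0,\dots,L, \tag{4}$$
assigning even $l$ to $\mathcal G_1$ and odd $l$ to $\mathcal G_2$. The bands of each network are disjoint because $(k+1)r_l\le r_{l+2}$.

Define clusters by leaders, as before. Consider two survivors at distance $d$ in the network that owns level $l$. Lemma 1(a) gives
$$d\le2kr_l\ \text{ if they share a level-$l$ cluster},\qquad d>r_l\ \text{ otherwise}. \tag{5}$$
Thus each level-$l$ cluster lies within one level-$(l+2)$ cluster. Levels 0, 1 and 2 consist of singletons. Levels $L-1$ and $L$ have one cluster each.

For a surviving candidate $e=(u,v)$, let $C_l(e)$ be the level-$l$ cluster of $u$ if $l$ is even, and of $v$ if $l$ is odd. A set of surviving candidates is *interleaved* if any two members satisfy
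$$C_l(e)=C_l(e')\ \Longrightarrow\ C_{l+1}(e)=C_{l+1}(e')\qquad(0\le l<L).$$

**Lemma 3. *Interleaving.*** *The surviving candidates of any alignment of distortion at most $\kappa$ form an interleaved set. Every interleaved set is an alignment of distortion at most $16k^4\kappa^3$.*

*Proof.* Suppose two pairs of the alignment share a level-$l$ cluster. Their distance in that network is at most $2kr_l$. Their distance in the other network is then at most $2k\kappa r_l=r_{l+1}$. By (5), they share a level-$(l+1)$ cluster.

Now let $e\ne e'$ belong to an interleaved set. If they agreed at level 0 or 1, they would agree at two consecutive singleton levels and hence be equal. So they share no node.

Let $l$ be the lowest level at which they agree, so that $2\le l\le L-1$. They agree at levels $l$ and $l+1$, and differ at levels $l-2$ and $l-1$. By (5), one distance lies in $(r_{l-2},2kr_l]$ and the other in $(r_{l-1},2kr_{l+1}]$. The two differ by a factor of at most $2kg^3=16k^4\kappa^3$. □

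### 4.2 Multilevel Optimization Formulation

Build a tree $\mathcal T$ whose level-$l$ vertices are the distinct tuples $(C_l(e),\dots,C_L(e))$. The parent of a vertex is obtained by deleting its first entry. The *label* of a vertex is its level together with its first entry. The leaves are the surviving candidates, so there are at most $n^2$ of them.

A set of leaves *spans* the union of their paths to the root. By definition, the set is interleaved exactly when the vertices it spans have distinct labels.

Say that two distinct vertices *collide* if they have the same label and the same grandparent. Colliding vertices have different parents, since a vertex is determined by its label and its parent.

**Lemma 4. *Conflicts are local.*** *A set of leaves is interleaved if and only if it spans no two colliding vertices.*

*Proof.* A collision is a repeated label. Conversely, take two spanned vertices with the same label at the highest possible level $l$. Levels $L-1$ and $L$ have one vertex each, so $l\le L-2$. A level-$l$ cluster determines its level-$(l+2)$ cluster, so the two grandparents have the same label. By the choice of $l$, they are the same vertex. □

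Resolving collisions at random would cost a constant factor at every level. We therefore settle the collisions of large subtrees in advance.

Fix an integer $B\ge2$. A vertex with grandparent $w$ is *heavy* if it has at least a $1/B$ fraction of the leaves below $w$, and *light* otherwise. Each vertex has at most $B$ heavy grandchildren.

A *reservation* at $w$ is a possibly empty set $A$ of heavy grandchildren of $w$ with distinct labels. It *admits* a grandchild $t$ if either $t\in A$, or $t$ is light and its label does not occur in $A$.

A *history* is a sequence $(t_0,A_0),\dots,(t_i,A_i)$ such that:

- $t_0,\dots,t_i$ is a downward path from the root;
- each $A_j$ is a reservation at $t_j$;
- $A_j$ admits $t_{j+2}$ whenever $j+2\le i$.

**Lemma 5. *Counting.*** *A root-to-leaf path contains at most $4\log n/\log B$ light vertices. At most $n^{O(B)}$ histories end at any given vertex.*

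*Proof.* Consider the vertices of a path whose depths have one fixed parity. Their leaf counts are nonincreasing and lie between 1 and $n^2$. The count drops by a factor greater than $B$ at each light vertex. Summing over the two parities gives the first claim.

For the second, fix $t_0,\dots,t_i$. For $j\le i-2$, let $b_j$ be the number of heavy grandchildren of $t_j$ other than $t_{j+2}$. Whether $t_{j+2}$ belongs to $A_j$ is forced, so there are at most $2^{b_j}$ choices of $A_j$.

The leaf count of $t_{j+2}$ is at most $1-b_j/B\le e^{-b_j/B}$ times that of $t_j$. Summing over both parities gives $\sum_jb_j\le4B\ln n$. The last two reservations have at most $2^B$ choices each. □

The linear program has a variable $x_\alpha\ge0$ for each history $\alpha$, with $x_\emptyset=1$ for the empty history. It maximizes $\sum_\beta\mathbf H(e_\beta)\,x_\beta$, where $\beta$ ranges over the histories ending at a leaf $e_\beta$. There are two families of constraints.

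First, let $t$ be a child of the last vertex of $\alpha$, or the root if $\alpha$ is empty. Summing over the valid extensions of $\alpha$ through $t$, we require
$$\sum_Ax_{\alpha,(t,A)}\le x_\alpha . \tag{6}$$

Second, for nonempty $\alpha$ and a label $\lambda$, let $\mathrm{Ext}(\alpha,\lambda)$ be the set of histories that extend $\alpha$ by two steps and end at label $\lambda$. We require
$$\sum_{\beta\in\mathrm{Ext}(\alpha,\lambda)}x_\beta\le x_\alpha . \tag{7}$$

Every interleaved set gives a feasible solution of the same weight. Reserve at each spanned vertex exactly its spanned heavy grandchildren. Since the spanned labels are distinct, this gives one valid history for each spanned vertex. Setting these variables to 1 and the other nonempty ones to 0 satisfies (6) and (7).

### 4.3 Algorithm and Analysis

---

**Algorithm 2** Alignment with interleaved levels.

**Input:** $\mathcal G_1,\mathcal G_2,\mathbf H,\kappa,k,B$. **Output:** an alignment.

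1. Coarsen with the bands (4), build $\mathcal T$, and solve the linear program.
2. Sample top-down from the empty history. For each sampled $\alpha$ and each next vertex $t$, independently sample at most one extension through $t$, choosing $\alpha,(t,A)$ with probability $x_{\alpha,(t,A)}/x_\alpha$.
3. Group the sampled vertices by label and grandparent. Independently in each group, keep one uniformly random vertex. Vertices without a grandparent are kept.
4. Return the leaves whose entire path to the root was kept.

---

**Theorem 2. *Polynomial distortion.*** *Let $\kappa\ge1$, and let $1\le k\le n$ and $B\ge2$ be integers. Algorithm 2 returns an alignment of distortion at most $16k^4\kappa^3$ and expected weight at least*
$$n^{-2/k-4/\log B}\,\mathrm{OPT}_\kappa .$$
*Its expected time is $n^{O(B)}$ times a polynomial in the input length.*

*Proof.* The time bound follows from Lemma 5. Step 2 is well defined by (6). It samples each history $\beta$ with probability $x_\beta$, and each vertex of $\mathcal T$ at most once. The output spans no collision, so Lemmas 3 and 4 bound its distortion.

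Condition on the event that a particular history $\beta$ ending at a leaf is sampled. For a vertex $t$ on its path, let $Z_t$ be the number of sampled vertices that collide with $t$.

Suppose $t$ is heavy. Then it belongs to the reservation sampled at its grandparent. That reservation admits no other vertex with the same label, so $Z_t=0$.

Suppose $t$ is light and has label $\lambda$. Let $w$ be its grandparent, and let $\alpha$ be the prefix of $\beta$ ending at $w$. Every vertex colliding with $t$ descends from a child of $w$ that is off the path of $\beta$. Given $\alpha$, the sampling in those branches is independent of the sampling along $\beta$. Therefore (7) gives
$$\mathbb E[Z_t\mid\beta]\ \le\sum_{\beta'\in\mathrm{Ext}(\alpha,\lambda)}\frac{x_{\beta'}}{x_\alpha}\ \le\ 1 .$$

Given the whole sample, the leaf is returned with probability $\prod_t(1+Z_t)^{-1}$. We now use the inequality $1+z\le2^z$ for integers $z\ge0$, then Jensen's inequality, then Lemma 5:
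$$\Pr[\text{the leaf is returned}\mid\beta]\ \ge\ \mathbb E\bigl[2^{-\sum_tZ_t}\,\big|\,\beta\bigr]\ \ge\ 2^{-\sum_t\mathbb E[Z_t\mid\beta]}\ \ge\ n^{-4/\log B}.$$

Summing over $\beta$, the expected weight is at least $n^{-4/\log B}$ times the value of the linear program. By Lemma 3, that value is at least the surviving weight of a fixed optimal alignment. By Lemma 1(b), this weight has expectation at least $n^{-2/k}\mathrm{OPT}_\kappa$. □

**Remarks.** For fixed $\epsilon\in(0,1]$, take $k=\lceil4/\epsilon\rceil$ and $B=\lceil2^{8/\epsilon}\rceil$. This gives ratio $n^\epsilon$ at distortion $O(\kappa^3/\epsilon^4)$. The time is polynomial, with degree $2^{O(1/\epsilon)}$.

Taking $k=\lfloor\frac12\log\log n\rfloor$ and $B=\lceil\log n\rceil$ gives ratio $n^{O(1/\log\log n)}$ at distortion $\kappa^3(\log\log n)^4$. The time is $n^{O(\log n)}$ on inputs of length polynomial in $n$.

## 5 LOWER BOUNDS

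We now show that every efficient algorithm must let errors accumulate. We first build a two-level instance with a small unavoidable loss, and then nest it within itself so that the losses multiply. Fix $\kappa>1$ and an integer $K\ge1$, and put $R=\kappa^K$.

### 5.1 Loss Within Two Levels

**Lemma 6. *Base instance.*** *There is an absolute constant $\gamma_0\in(0,1)$ with the following property. From a 3DM instance as in Section 2.3, one can efficiently build two hierarchical networks and a 0/1 prior. Each network has $N=O(Kq)$ nodes, depth at most 2, and nonzero distances in $[1,R]$. In the yes case, $\mathrm{OPT}_\kappa=N$. In the no case, every alignment of distortion less than $R$ has weight at most $(1-\gamma_0/K)N$.*

*Proof.* Put $U_1\cup U_3$ in $\mathcal G_1$. Put $U_2$ and a copy $\bar U_3$ of $U_3$ in $\mathcal G_2$. For each triple $(u_1,u_2,u_3)$, create two *rails*
$$u_1=p_0,\ p_1,\dots,p_{2K},\ p_{2K+1}=u_2,\qquad u_3=p'_0,\ p'_1,\dots,p'_{2K},\ p'_{2K+1}=\bar u_3 .$$
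The inner nodes are new. Even positions belong to $\mathcal G_1$ and odd positions to $\mathcal G_2$. The candidates are the pairs of consecutive nodes on a rail. Both networks have the same number $N\le2q+2Kbq\le4Kbq$ of nodes.

For $1\le i\le2K$, the *twins* $p_i,p_i'$ are at distance
$$\kappa^{K-\min(i,\,2K+1-i)}. \tag{8}$$
All other nonzero distances equal $R$. Formula (8) thus also holds for $i=0$ and $i=2K+1$. The twin pairs are disjoint, so both metrics are ultrametrics of depth at most 2.

Call a rail *on* if it uses the position pairs $(0,1),(2,3),\dots,(2K,2K+1)$. Call it *off* if it uses $(1,2),(3,4),\dots,(2K-1,2K)$.

*Yes case.* Turn on both rails of each of the $q$ disjoint triples, and turn off all other rails. Every node is then aligned. Twins $p_i,p_i'$ are aligned with $p_j,p_j'$ for some $j=i\pm1$, so by (8) their distance changes by a factor of at most $\kappa$. If neither side is a twin pair, both distances equal $R$.

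*No case.* Take an alignment consisting of $N-z$ candidates, with distortion less than $R$. It leaves $2z$ nodes unaligned. Call a triple *intact* if all its inner nodes are aligned.

Each rail of an intact triple is either on or off, and its two rails agree. Otherwise the twins $p_K,p_K'$, at distance 1, would be aligned with two nodes at distance $R$.

The intact triples that are on are disjoint, because no node is aligned twice. They therefore miss at least $\gamma q$ elements of $U_1$. Each missed element is either unaligned or aligned into a triple with an unaligned inner node. Distinct missed elements give distinct unaligned nodes in this way. Hence $2z\ge\gamma q$, and $z/N\ge\gamma/(8bK)$. Take $\gamma_0=\gamma/(8b)$. □

### 5.2 Loss Across Levels

**Lemma 7. *Losses multiply.*** *For every $h\ge1$, the base instance yields two hierarchical networks with $N^h$ nodes each, depth at most $2h$, and a 0/1 prior. In the yes case, $\mathrm{OPT}_\kappa=N^h$. In the no case, every alignment of distortion less than $R$ has weight at most $(1-\gamma_0/K)^hN^h$.*

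*Proof.* The nodes are $h$-tuples of base nodes. If two tuples first differ at coordinate $i$, their distance is $R^{2(h-i)}$ times the base distance in that coordinate. This is an ultrametric of depth at most $2h$. A pair of tuples is a candidate if every coordinate is one.

In the yes case, apply the base alignment in every coordinate.

In the no case, take an alignment of candidates with distortion less than $R$. Distances arising from different coordinates differ by a factor of at least $R$. So any two members of the alignment first differ at the same coordinate in both networks.

It follows that the first coordinates form a base alignment of distortion less than $R$, which has at most $(1-\gamma_0/K)N$ pairs. The members above each such pair form an alignment of the $(h-1)$-fold instance, again with distortion less than $R$. Induction on $h$ completes the proof. □

**Theorem 3. *Hardness.*** *The following hold even for hierarchical networks with a 0/1 prior.*

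*(a) For all fixed $D\ge\kappa>1$ and $\eta\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}_\kappa=n$ from $\mathrm{OPT}_D\le\eta n$.*

*(b) Assume rETH. For every $a\ge1$ there is $\theta>0$ with the following property. Let $\kappa(n)>1$ be rational and let $1\le c(n)\le\log^2n$ be an integer, both computable in time polynomial in $n$. Then no algorithm running in time $\exp(O(\log^an))$ has ratio*
$$n^{\theta/(c\log\log n)}$$
*at distortion $\kappa^c$.*

*(c) For constant $\kappa$ and $c$, part (b) also holds for the all-ones prior, with a smaller $\theta$ and edge lengths encoded in binary.*

*Proof.* (a) Apply Lemma 7 with constants $K$ and $h$ such that $\kappa^K>D$ and $(1-\gamma_0/K)^h\le\eta$.

(b) Reduce a 3SAT formula on $\nu$ variables to 3DM with $q=\nu^{O(1)}$. Set
$$n=2^{\lceil\nu^{1/(2a)}\rceil},\qquad K=c(n)+1,\qquad h=\lfloor\log n/\log N\rfloor .$$
Then $N\le(\log n)^{O(a)}$, so $h=\Omega(\log n/(a\log\log n))$. Apply Lemma 7, and pad both networks to $n$ nodes with distant nodes that have no candidates.

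Write $\rho=n^{\theta/(c\log\log n)}$. If $\theta$ is small enough in terms of $a$, then $(1-\gamma_0/K)^h\le\rho^{-2}$. In the no case, an output of distortion at most $\kappa^c<R$ therefore has weight at most $N^h/\rho^2$.

In the yes case, an algorithm of ratio $\rho$ returns a weight in $[0,N^h]$ with mean at least $N^h/\rho$. This weight exceeds $N^h/\rho^2$ with probability at least $\rho^{-1}-\rho^{-2}$, which is at least $1/n$ for large $n$. So $O(n)$ runs decide the formula with bounded error. The total time is $\exp(O(\sqrt\nu))$, contradicting rETH.

(c) See Appendix A. □

### 5.3 Comparison with the Algorithms

**Corollary 1. *The best ratio.*** *Assume rETH, and let the parameters below be computable in time polynomial in $n$.*

*(a) Fix $\kappa>1$ and let $2\kappa+1\le D\le n$. Algorithm 1 has ratio $n^{O(1/\log D)}$ at distortion $D$. For some $\theta'>0$, no polynomial-time algorithm has ratio $n^{\theta'/(\log D\log\log n)}$ at that distortion.*

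*(b) Let $\kappa\ge\log\log n$ and fix an integer $c\ge7$. On inputs of length polynomial in $n$, the best ratio at distortion $\kappa^c$ in time $n^{O(\log n)}$ is $n^{\Theta(1/\log\log n)}$.*

*Proof.* For (a), use Theorem 1 with $k=\lfloor\log_{2\kappa+1}D\rfloor$, and Theorem 3(b) with $c=\lceil\log_\kappa D\rceil$. For (b), use the second remark after Theorem 2, and Theorem 3(b) with $a=2$. □

Part (b) shows that the factor $\log\log n$ cannot be removed from Theorem 3(b) in general.

**Corollary 2. *Error propagation.*** *Fix $\kappa\ge2$ and integers $2\le\Lambda\le k$. Consider hierarchical networks of depth at most $\Lambda$, and output distortion $(2\kappa+1)^k$. An expected fraction $1-2\Lambda/k$ of $\mathrm{OPT}_\kappa$ is achievable in polynomial time. A fraction $1-\gamma_0\Lambda/(20k)$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* The first claim is part of Theorem 1. For the second, apply Lemma 7 with $K=3k$ and $h=\lfloor\Lambda/2\rfloor\ge\Lambda/3$. Since $\kappa\ge2$, we have $R>(2\kappa+1)^k$. In the no case, the aligned fraction is at most
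$$e^{-\gamma_0\Lambda/(9k)}\le1-\frac{\gamma_0\Lambda}{18k}.$$
In the yes case, the supposed algorithm exceeds this fraction with constant probability. Repeating it distinguishes the two cases. □

## 6 RELATED WORK

**Network Alignment.** IsoRank [20], FINAL [21] and MOANA [22] compute soft alignments. The multilevel problem, the coarsen-align-interpolate scheme and the question of error propagation come from [22]. Perfect interpolation there refers to an orthogonal change of basis in a quadratic relaxation. Lemma 2 is an analogue for one-to-one maps. Worst-case results for the different objective of edge overlap include additive approximations on dense graphs; see Dahan et al. [7].

**Low-Distortion Correspondences.** Kenyon, Rabani and Sinclair [13] introduced minimum-distortion bijections and gave algorithms for restricted metrics. Kolla et al. [14] treat a spectral version on bounded-degree trees. For the related Gromov–Hausdorff distance, Agarwal et al. [1] give an $O(\sqrt n)$-approximation on trees with unit lengths, and prove hardness below a factor 3. Mémoli, Smith and Wan [16] give parameterized algorithms for ultrametrics, and Breitung, Gervens and Pörzgen [4] prove further hardness results for graphs. These formulations match every point and minimize the distortion. We allow unmatched nodes and arbitrary networks, and approximate the matched weight.

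**Multilevel Approaches.** Metric Ramsey theory finds a large, nearly hierarchical subset of a *single* metric space [2, 17, 18]. Lemma 1 follows that work and the random partitions of [5]. Such hierarchies have previously been computed from least-element lists [3]. Keeping one scale out of every $k$, and nesting a metric within itself, both appear in [2]. The new step is to coarsen *two* spaces independently while preserving much of an unknown alignment between them (Lemmas 2–4).

Recurrence (3) is the classical matching recursion for trees [15]. Algorithm 2 combines the top-down sampling of Garg, Konjevod and Ravi [10] with random contention resolution, as used in welfare maximization [9]. Gaining a $\log\log$ factor by local enumeration in quasi-polynomial time is reminiscent of [11].

## 7 CONCLUSION

Multilevel alignment admits worst-case guarantees on networks with no assumed cluster structure, once the distortion is relaxed and some nodes may stay unmatched. Matching the levels gives a nearly linear algorithm for sparse priors and polynomially bounded lengths. Interleaving them makes the distortion polynomial in $1/\epsilon$ at ratio $n^\epsilon$. Under the stated complexity assumptions, losses accumulate across levels for every efficient algorithm.

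Two gaps remain. For fixed $\kappa>1$, the exponents in Corollary 1(a) differ by a factor $O(\log\log n)$. Also, Theorem 3 does not cover $\kappa=1$, where better algorithms may exist.

## A PROOF OF THEOREM 3(c)

Start with the unpadded instance from the proof of Theorem 3(b). Number its candidates $(u_i,v_i)$ for $i=1,\dots,T$, where $T\le n^2$. Each new network has one block of $T$ nodes per candidate.

In the first new network, define the distances as follows.

- Distinct nodes of block $i$ are at distance $R^{-1-i}$.
- Nodes of blocks $i\ne j$ are at distance $R^{-1}$ if $u_i=u_j$, and at distance $d_1(u_i,u_j)$ otherwise.

Define the second network in the same way from the $v_i$. Both are hierarchical and have $T^2\le n^4$ nodes. A common rescaling makes all lengths at least 1, and each length has polynomially many bits. The prior is all ones.

An alignment of candidates lifts block by block with the same distortion. So in the yes case, the new optimum at distortion $\kappa$ is at least $TN^h$.

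Conversely, take a new alignment of distortion at most $\kappa^c<R$. Call $i$ *used* if at least two nodes of block $i$ in the first network are aligned. The distance $R^{-1-i}$ differs from every other occurring distance by a factor of at least $R$. All aligned nodes of a used block $i$ therefore go to block $i$ of the second network.

Two used candidates cannot share a node, since a distance $R^{-1}$ would then be aligned with a distance of at least 1. The used candidates thus form an alignment of the original instance with distortion at most $\kappa^c$. The unused blocks contribute at most $T$ pairs in total. In the no case, the new alignment consequently has size at most
$$T\,(N^h/\rho^2+1)\le2TN^h/\rho^2$$
for large $n$.

Since $c$ is constant, $\rho\to\infty$. The number of nodes is at most $n^4$, so after $\theta$ is reduced by a constant factor, the supposed algorithm has ratio at most $\rho$ on this instance. In the yes case, its expected output is at least twice the no-case bound. It therefore exceeds that bound with probability at least $n^{-4}$. Polynomially many runs decide the formula, contradicting rETH as before. □
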